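# Multi-Gabor Dictionaries Are a Worst Case for Matching Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matching pursuit (MP) is commonly run in a multi-Gabor dictionary, whereas the known examples of its slow convergence use dictionaries built for that purpose. We show that a multi-Gabor dictionary with all dyadic window lengths reproduces every finite MP run with nonincreasing coefficients in every real dictionary. Each step of the given run is replaced by about $N$ steps, for one common $N$. This holds for Gaussian, Hann and Blackman windows at every integer redundancy, and for the continuous dictionary of Mallat and Zhang. Consequently, MP can need $K\eta^{-5.47\ldots+o(1)}$ steps to reach relative error $\eta$ on a nearly $K$-sparse signal for which orthogonal MP needs at most $\lceil K\eta^{-2}\rceil$. The exponent is sharp, and no dictionary has a larger one.

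## 1 Introduction

Let $\mathcal D$ be a dictionary of unit vectors (atoms) in a Hilbert space. The best $K$-term error of a signal $f$ is
$$\sigma_K(f)=\inf\Big\{\Big\|f-\sum_{i=1}^Kc_ia_i\Big\|:\ c_i\in\mathbb C,\ a_i\in\mathcal D\Big\}.$$
Computing it is intractable in general [2], and matching pursuit (MP) [11] is the usual substitute. Průša, Holighaus and Balazs [13] made a single MP step in a multi-Gabor dictionary very cheap. The remaining question is the number of steps, which governs both the running time and the sparsity of the result. The exponential estimates in [2, 13] do not answer it, because their contraction factors tend to one as the signal length grows.

A benchmark that does not involve the length is given by
$$\|f\|_{\mathcal A}=\inf\Big\{\sum|c_i|:f=\sum c_ia_i\Big\},\qquad S(f)=\|f\|_{\mathcal A}^2/\|f\|^2 .$$
A sum of $K$ orthonormal atoms has $S(f)\le K$. In every dictionary, the residuals of orthogonal MP satisfy [3]
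$$\|r_n\|\le\|f\|_{\mathcal A}\,n^{-1/2},\tag{1}$$
so $\lceil S(f)\eta^{-2}\rceil$ steps give relative error $\eta$.

Plain MP satisfies (1) if the cumulative coherence is below $1/3$ [9], and it converges exponentially on sufficiently sparse signals in quasi-incoherent dictionaries [6]. Redundant Gabor dictionaries are far from these conditions. For general dictionaries, the exponent $1/6$ of DeVore and Temlyakov [3] was improved by Konyagin and Temlyakov [8], and then by Sil'nichenko [14] to $0.182\ldots$. Livshitz and Temlyakov [10] showed that $1/2$ is not attained, and Klusowski and Siegel [7] showed that Sil'nichenko's exponent is sharp. These lower bounds construct the atoms together with the residuals. They leave open whether anything similar happens in the dictionaries for which MP was introduced.

We show that it does, with the same exponent. The main result is a simulation theorem, which transfers runs of MP from arbitrary dictionaries to one fixed multi-Gabor dictionary. To our knowledge, even the failure of the rate $n^{-1/2}$ was not previously known for a Gabor-type dictionary.

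Section 2 fixes notation and Section 3 states the results. Section 4 describes the construction, and Section 5 discusses its scope. The proofs are in the Appendix.

## 2 Preliminaries

We write $e(t)=\mathrm e^{2\pi\mathrm it}$. Fourier transforms are unitary, $\mathcal F_z$ denotes the transform in the variable $z$, and finite abelian groups are identified with their duals. Inner products are linear in the first argument.

Let $\mathcal M$ be the normed space of functions on $\mathbb R$ with $\sup_t(1+|t|)^3(|u(t)|+|\hat u(t)|)<\infty$. We also use the weaker norm
$$\|u\|_*=\sup_t\,(1+|t|)^{5/2}\big(|u(t)|+|\hat u(t)|\big).$$
On a bounded subset of $\mathcal M$, the functions and their transforms are uniformly Lipschitz. Hence
$$u_n\text{ bounded in }\mathcal M,\quad \|u_n\|_2\to0\quad\Longrightarrow\quad\|u_n\|_*\to0.\tag{2}$$
In particular, convolution and multiplication with Gaussians approximate each $u\in\mathcal M$ by Schwartz functions in $\|\cdot\|_*$.

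### 2.1 Multi-Gabor Dictionaries

Fix a window $g\in\mathcal M$ with $\|g\|_2=1$. The Gaussian qualifies, as do the Hann and Blackman windows on $[-1/2,1/2]$. Put
$$\pi(s,x,\omega)u(t)=s^{-1/2}u\big((t-x)/s\big)\,e(\omega t),$$
$$\mathcal G=\{\pi(s,x,\omega)g:\ s>0,\ x,\omega\in\mathbb R\},\qquad \mathcal G_0=\{\pi(2^w,2^wk,2^{-w}l)g:\ w\in\mathbb N,\ k,l\in\mathbb Z\}.$$
We call $\mathcal D$ *admissible* if $\mathcal G_0\subset\mathcal D\subset\mathcal G$. For the Gaussian window, $\mathcal G$ is the dictionary of Mallat and Zhang. Replacing the time step $2^w$ in $\mathcal G_0$ by $2^w/\varrho$, $\varrho\in\mathbb N$, gives a concatenation of Gabor dictionaries of redundancy $\varrho$. This is the continuous-time form of the dictionaries used in [13]. We abbreviate $g_{k,l}=\pi(1,k,l)g$ for $k,l\in\mathbb Z$.

### 2.2 Matching Pursuit

Starting from $r_0=f$, MP selects an atom $a\in\mathcal D$ maximizing $|\langle r_{n-1},a\rangle|$ and sets $r_n=r_{n-1}-\langle r_{n-1},a\rangle a$. The energy decreases by the squared modulus of the coefficient. We assume that maximizers exist, as they do in the examples above. Our statements hold for every way of breaking ties.

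A *monotone run* of length $T$ consists of unit vectors $d_1,\dots,d_P\in\mathbb R^m$, with $P\ge T$ and repetitions allowed, and of vectors
$$x_0=\sum_{p=1}^P\xi_pd_p,\qquad x_k=x_{k-1}-q_kd_k,\qquad q_k=\langle x_{k-1},d_k\rangle>0,$$
such that
$$|\langle x_{k-1},d_p\rangle|\le q_k\quad\text{and}\quad|\langle x_k,d_p\rangle|\le q_k\qquad(1\le k\le T,\ 1\le p\le P).\tag{3}$$
Thus it is a run of MP in which the largest correlation never increases.

## 3 Simulation of a General Pursuit

**Theorem 1.** *Let a monotone run and $\varepsilon>0$ be given. There are $N\ge1$, a finite combination $f$ of atoms of $\mathcal G_0$, and integers $0=n_0<n_1<\dots<n_T$ with $|n_k-kN|\le\varepsilon N$, such that the following hold.*

*(a) We have $f=f'+f''$. Here $f'$ is a combination of at most $(\|\xi\|_0+\varepsilon)N$ atoms of $\mathcal G_0$ with coefficients of $\ell^1$-norm at most $(\|\xi\|_1+\varepsilon)N$, and $f''$ has coefficients of $\ell^1$-norm at most $\varepsilon N$.*

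*(b) If MP is applied to $f$ in any admissible dictionary, the coefficients of the steps $n_{k-1}<n\le n_k$ have modulus within $\varepsilon$ of $q_k$, and*
$$\big|\,\|r_{n_k}\|^2-N\|x_k\|^2\big|\le\varepsilon N\qquad(0\le k\le T).$$

Let $\gamma_*\approx1.152$ be the positive root of
$$(1+\gamma)^{1/(2+\gamma)}\Big(1+\frac1{1+\gamma}\Big)=1+\frac1\gamma,\tag{4}$$
and put $\alpha_*=\gamma_*/(4+2\gamma_*)=0.182\ldots$, so that $1/\alpha_*=5.47\ldots$.

**Theorem 2.** *(a) Let $\mathcal D$ be admissible and $\alpha>\alpha_*$. There is $c>0$ with the following property. For all sufficiently small $\eta>0$ and all $\eta'>0$, there are $K\in\mathbb N$ and $f\ne0$ with*
$$S(f)\le K,\qquad\sigma_K(f)\le\eta'\|f\|,$$
*on which MP needs at least $cK\eta^{-1/\alpha}$ steps to reach $\|r_n\|\le\eta\|f\|$.*

*(b) Let $0<\alpha<\alpha_*$ and $0<\eta<1$. In every dictionary and for every $f\neq0$, MP reaches $\|r_n\|\le\eta\|f\|$ within $C_\alpha S(f)\eta^{-1/\alpha}$ steps.*

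Just before the error $\eta$ is reached in (a), the quantity $\sqrt n\,\|r_n\|/\|f\|_{\mathcal A}$ is at least a multiple of $\eta^{1-1/(2\alpha)}$. Hence **no estimate $\|r_n\|\le C\|f\|_{\mathcal A}n^{-1/2}$ holds for MP in an admissible dictionary.**

Part (b) is Sil'nichenko's exponent [14] in the two-norm form that Temlyakov [15] proved for $\alpha\le1/6$. We include a proof only to show that (a) is sharp.

The results carry over to finite signals.

**Corollary 3.** *Let $g$ be supported in $[-1/2,1/2]$, let $\varrho$ be a power of two and let $L$ be a power of four. Consider the multi-Gabor dictionary of [13] in $\mathbb C^L$ with $2^w$ frequency bins, hop sizes $2^w/\varrho$ and normalized windows $g(l/2^w)$, where $w_0\le w\le\log_2L$ and $w_0$ is fixed. For a given monotone run and $\varepsilon$, the conclusions of Theorem 1 hold in this dictionary for all large $L$. The same is therefore true of Theorem 2(a), for given $\eta$ and $\eta'$.*

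## 4 Encoding a Dictionary by Combs of Atoms

Each $d_p$ will be represented by about $N$ atoms with coefficients of nearly equal modulus. Equal moduli are essential, since MP would otherwise treat these atoms at different times. We fix a monotone run and a small $\delta>0$. Constants in $O(\delta^r)$ depend only on the run.

### 4.1 Cells in a Finite Group

Let $Y$ be a power of $\mathbb Z_2$, let $F\in\mathbb R^Y$, and let $\ell$ be a coset of a subgroup. We write $E_\ell F$ for the mean of $F$ on $\ell$. We write $\operatorname{osc}_\ell F$ for the maximum of $|E_\ell(F\chi)|$ over the characters $\chi$ that are not constant on $\ell$. The first step replaces the projection onto $d_p$ by averaging over cosets.

**Lemma 4.** *There are such a group $Y$, families $\mathcal L_1,\dots,\mathcal L_P$ of cosets (cells) of a common size $\mu|Y|$, real numbers $\kappa_\ell$, and a linear map $J:\mathbb R^m\to\mathbb R^Y$ with $\|Jv\|_\infty\le\sqrt m\|v\|$, with the following properties for each $p$. The cells of $\mathcal L_p$ are disjoint, $Jv$ vanishes outside their union, and $\mu\sum_{\ell\in\mathcal L_p}\kappa_\ell^2=1+O(\delta^3)$. For $\ell\in\mathcal L_p$ and $\|v\|\le1$,*
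$$Jd_p=\kappa_\ell+O(\delta^3)\text{ on }\ell,\qquad E_\ell Jv=\kappa_\ell\langle v,d_p\rangle+O(\delta^3),\qquad\operatorname{osc}_\ell Jv=O(\delta^3).$$

We put $h_\ell=\max(|\kappa_\ell|,\delta)$.

### 4.2 Partial Fourier Transforms

The *flatness* of a function is $\operatorname{fl}(u)=\|u\|_1\|u\|_\infty/\|u\|_2^2\ge1$. It is multiplicative under tensor products and unchanged by dilations and normalizations. We call $u$ *$\epsilon$-flat* if $\operatorname{fl}(u)\le1+\epsilon$. A window is flat neither in time nor in frequency, but this can be repaired using only its integer shifts.

**Lemma 5.** *For each $\epsilon>0$ there are a finite abelian group $Z$ and a function $\Gamma(t,z)=\gamma(z)g_z(t)$ on $\mathbb R\times Z$, with each $g_z$ of the form $g_{k,l}$, such that $\gamma$, $\mathcal F_z\Gamma$ and $\mathcal F_{t,z}\Gamma$ are $\epsilon$-flat.*

Let $\mathcal M^{\otimes D}$ denote the finite sums of tensor products of $D$ functions from $\mathcal M$. For $\Phi\in\mathcal M^{\otimes D}$, $1\le j\le D$ and $z\in\mathbb R^{D-1}$, define the *fiber*
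$$\Phi^j_z(t)=(\mathcal F_{1,\dots,j-1}\Phi)(z_1,\dots,z_{j-1},t,z_j,\dots,z_{D-1}).$$
The next lemma gives each cell its own coordinate, whose fibers detect the mean on that cell and little else.

**Lemma 6.** *There are $D$, $V>0$, a real-linear map $\Phi:\mathbb R^Y\to\mathcal M^{\otimes D}$ and distinct coordinates $j(\ell)$, one for each cell, such that the following hold.*

*(a) $\|\Phi(F)\|_2^2=V\,E_YF^2$.*

*(b) For $j=j(\ell)$ we have $\Phi(1_\ell)^j_z=h_\ell^{-1}A_\ell(z)\,g_{\ell,z}$. Here $g_{\ell,z}$ is a unimodular multiple of one of finitely many $g_{k,l}$, and*
$$0\le A_\ell\le1,\qquad\int A_\ell\le(1+\delta)\int A_\ell^2 .$$

*(c) Let $j=j(\ell)$. If $A_\ell(z)>0$, then $\Phi(F)^j_z=(E_\ell F)\,\Phi(1_\ell)^j_z$. If $A_\ell(z)=0$, then*
$$\|\Phi(F)^j_z\|_2\le2h_\ell^{-1}\big(\operatorname{osc}_\ell F+\delta^3\|F\|_\infty\big).$$

*(d) For all other $j$ and all $z$, $\|\Phi(F)^j_z\|_2\le\delta\|F\|_\infty$.*

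### 4.3 Inner Products Between Window Lengths

Each coordinate now becomes a window length. Let $G$ be a large power of two. A *site* is a pair $i=(j,\nu)$ with $1\le j\le D$, $\nu\in\mathbb Z^{D-1}$ and $\|\nu\|_\infty\le G^{3/2}$. We call $j$ its *scale* and set
$$U_i=\pi(s_j,t_i,\omega_i),\qquad s_j=G^{2j},\quad t_i=\sum_{v\ge j}\nu_vG^{2v+1},\quad\omega_i=\sum_{v<j}\nu_vG^{-2v-1}.$$
Note that $U_ig_{k,l}\in\mathcal G_0$. Summing over the sites of scale $j$, define
$$B_j\Phi=\sum_\nu U_{(j,\nu)}\Phi^j_{\nu/G}.$$
For $a=\pi(s,x,\omega)g$, let $s_+$ and $s_-$ be the larger and the smaller of $s$ and $s_j$. Put
$$\Omega(i,a)=\sqrt{\frac{s_-}{s_+}}\Big(1+\frac{|x-t_i|}{s_+}\Big)^{-5/4}\big(1+s_-|\omega-\omega_i|\big)^{-5/4},\qquad W(\nu)=\prod_v\Big(1+\frac{|\nu_v|}G\Big)^{-2}.$$

**Lemma 7.** *The following hold for all $a\in\mathcal G$, with $C$ depending only on $g$ and $D$.*

*(a) $|\langle U_iu,a\rangle|\le C\|u\|_*\,\Omega(i,a)$.*

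*(b) $\sum_{\nu\in\mathbb Z^{D-1}}W(\nu)\,\Omega((j,\nu),a)\le C$ for every $j$.*

*(c) There is a site, called the home of $a$, such that the sum of $\Omega(i,a)$ over the other sites of the same scale is at most $CG^{-1/2}$. At all other scales, $s_+/s_-\ge G$.*

*(d) For $\Phi\in\mathcal M^{\otimes D}$ and any $j,j'$, $\ \sup_{a\in\mathcal G}|\langle B_j\Phi-B_{j'}\Phi,a\rangle|\to0$ as $G\to\infty$.*

Part (d) is an iterated form of the fact that a Dirac comb is sparse in both time and frequency [4].

### 4.4 Enforcing the Selection Order

These lemmas encode the linear algebra of the run. MP, however, removes one atom at a time, and a partly removed comb could correlate strongly with an unintended atom. We prevent this by adding a random perturbation of mean zero and small $\ell^1$-norm. It divides the atoms into small random batches with prescribed, decreasing coefficient moduli, while remaining almost invisible at the other window lengths.

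Three devices in the proofs are borrowed. The randomization is related to Maurey's empirical method [12]. Formula (7) is modelled on quantum teleportation [1]. The map (8) is a version of the code of Gottesman, Kitaev and Preskill [5].

## 5 Practical Considerations

The results concern the worst case and make no claim about typical audio. The signals are complex valued, and both $N$ and the range of window lengths grow extremely fast with the length of the run. In particular, Theorem 2 determines the exponent in terms of $n/S(f)$. It does not give a lower bound $n^{-\alpha}\|f\|_{\mathcal A}$ with $\alpha<1/2$ in terms of $n$ alone.

What the results exclude is a guarantee for multi-Gabor MP that is uniform in the window lengths and the sparsity and has a better exponent than the general one. They do so for exact MP. The loss therefore cannot be removed by a smaller truncation threshold or more frequent resets in [13], nor by higher redundancy.

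## 6 Conclusion and Outlook

Multi-Gabor dictionaries with unrestricted window lengths contain amplified copies of all monotone runs of MP. Their worst-case iteration count is $S(f)\,\eta^{-1/\alpha_*+o(1)}$, as for arbitrary dictionaries. It remains open how small the amplification $N$ can be, and which exponent is possible with a bounded number of window lengths of unbounded ratio.

## A Proofs

### A.1 Proof of Lemma 4

Put $\epsilon=\delta^3$ and $H=\mathbb Z_2^{2h}$, where $2^{-h}\le\epsilon$. Let $\beta(z)=z_1z_2+\dots+z_{2h-1}z_{2h}\bmod2$. For each character $\chi$ of $H$, the mean of $(-1)^\beta\chi$ has modulus $2^{-h}$. In particular, both values of $\beta$ have probability at least $1/4$.

Let $Q_p=2d_pd_p^{\mathsf T}-I$, and let $p(i)\in\{1,\dots,P\}$ be congruent to $i$ modulo $P$. For $y=(y_0,\dots,y_n)\in Y=\mathbb Z_2^m\times H^n$, set
$$O_i(y)=Q_{p(1)}^{\beta(y_1)}\cdots Q_{p(i)}^{\beta(y_i)},\qquad u(y)=O_n(y)(-1)^{y_0},$$
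with $O_0=I$ and $(-1)^{y_0}\in\{\pm1\}^m$. Then $\|u(y)\|=\sqrt m$ and $E_Yuu^{\mathsf T}=I$.

Let $i_p(y)$ be the least $i\le n$ with $p(i)=p$ and $\|O_{i-1}(y)-I\|\le\epsilon$. The event $i_p(y)=i$ depends only on $y_1,\dots,y_{i-1}$. Varying the coordinate $i_p(y)$ therefore partitions the domain of $i_p$ into cosets of size $|H|$. These form $\mathcal L_p$.

Call $y$ bad if some $i_p(y)$ is undefined. The group generated by the involutions $Q_p$ is totally bounded. Hence there is $n'$ such that each of its elements can be brought within $\epsilon$ of $I$ by appending a word of at most $n'$ letters. Given any past, the next $P(n'+2)$ coordinates spell this word, padded and followed by identities, with probability at least $4^{-P(n'+2)}$. So the proportion of bad points tends to zero as $n\to\infty$.

Join two points if they lie in a common cell. This graph has degree at most $P|H|$, independently of $n$. Put
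$$\varphi(y)=\min\big(1,\ \epsilon\operatorname{dist}(y,\text{bad points})\big),\qquad Jv(y)=\varphi(y)\langle v,u(y)\rangle .$$
Then $\varphi$ vanishes at bad points and varies by at most $\epsilon$ on each cell. For large $n$, it equals one outside a proportion $\epsilon$ of $Y$.

On a cell $\ell\in\mathcal L_p$ with free coordinate $i$, we have $u(y)=O_{i-1}Q_p^{\beta(y_i)}u'$ with $u'$ constant. Let $\varphi_\ell$ be a value of $\varphi$ on $\ell$, and put $\kappa_\ell=\varphi_\ell\langle u',d_p\rangle$. For $\|v\|\le1$ we obtain, on $\ell$,
$$Jv=\kappa_\ell\langle v,d_p\rangle+(-1)^{\beta(y_i)}\varphi_\ell\big\langle v-\langle v,d_p\rangle d_p,u'\big\rangle+O(\epsilon).$$
This gives the three estimates. Finally, $\mu\sum_{\ell\in\mathcal L_p}\kappa_\ell^2=E_Y(Jd_p)^2+O(\epsilon)=1+O(\epsilon)$. ∎

### A.2 Proof of Lemma 5

We first find $u\in C_c^\infty(\mathbb R)$ such that $u$ and $\hat u$ are both $\epsilon$-flat. Take an $\epsilon/2$-flat bump $u_0$ and set $u(t)=u_0(t)e(\lambda t^2/2)$. Then $|\hat u(\omega)|=\lambda^{-1/2}|v_\lambda(\omega/\lambda)|$, where $\hat v_\lambda(\omega)=\hat u_0(\omega)e(-\omega^2/2\lambda)$. Since $v_\lambda\to u_0$ in the Schwartz space, a large $\lambda$ suffices. We call such a $u$ a *doubly flat bump*.

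For $\zeta\in(\mathbb R/\mathbb Z)^2$, put
$$H_\zeta=\sum_{k,l}u(k/R)\,u(l/R)\,e(-k\zeta_1-l\zeta_2)\,g_{k,l},\qquad M(\zeta)=\Big|\sum_kg(\zeta_2-k)e(-k\zeta_1)\Big|.$$
The function $M$ is the modulus of the Zak transform. It is continuous, with $\int M^2=1$ and $\int M\le1$. We claim that for $r=1,2,\infty$, uniformly in $\zeta$ as $R\to\infty$,
$$R^{-1}\|H_\zeta\|_r\to M(\zeta)\|u\|_r\|\hat u\|_r,\qquad R^{-1}\|\hat H_\zeta\|_r\to M(\zeta)\|u\|_r\|\hat u\|_r.\tag{5}$$
Indeed, Poisson summation in $l$ gives
$$H_\zeta(t)=\Big(\sum_ku(k/R)g(t-k)e(-k\zeta_1)\Big)\cdot R\sum_n\hat u\big(R(n+\zeta_2-t)\big).$$
By the decay of $g$, the first factor has modulus $|u(t/R)|M(\zeta_1,t)$, up to an error of at most $CR^{-1}(1+|t|/R)^{-2}$. The second factor consists of peaks of width $1/R$ at $t\in\zeta_2+\mathbb Z$, where $M(\zeta_1,t)=M(\zeta)$. Summing over the peaks gives the first limit. For $\hat H_\zeta$, the same argument applies with $k$ and $l$ exchanged, because $|\sum_l\hat g(-\zeta_1-l)e(-l\zeta_2)|=M(\zeta)$ by Poisson summation.

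Fix a large $R$. Let $\Lambda=\mathbb Z_Q\times\mathbb Z_{Q+1}$, a cyclic group, with $Q$ so large that the pairs $(k,l)$ in the sum are distinct in $\Lambda$. Put $\Gamma_0(t,(k,l))=u(k/R)u(l/R)g_{k,l}(t)$ at these points, and $\Gamma_0=0$ elsewhere. The transform of $\Gamma_0$ over $\Lambda$ is a constant multiple of $H_\zeta(t)$, with $\zeta$ in the grid $\hat\Lambda\subset(\mathbb R/\mathbb Z)^2$.

It remains to cancel the factor $M(\zeta)$ in (5). By the prime number theorem in progressions, there are primes $p_\eta\equiv1\pmod{|\Lambda|}$, $\eta\in\hat\Lambda$, with
$$\sqrt{p_\eta}\sim X/(M(\eta)+\epsilon)\qquad(X\to\infty).$$
Choose surjective homomorphisms $\lambda_\eta:\mathbb F_{p_\eta}^\times\to\Lambda$, and set $\lambda_\eta(0)=0$. For $z=(b,(w_\eta))\in Z=\Lambda\times\prod_\eta\mathbb F_{p_\eta}$, define
$$\Gamma(t,z)=\Gamma_0\Big(t,\ b-\sum_\eta\lambda_\eta(w_\eta)\Big)\prod_\eta e\big(\eta\cdot\lambda_\eta(w_\eta)\big).$$
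This has the required form, and $\operatorname{fl}(\gamma)\to\operatorname{fl}(u)^2$ as $R\to\infty$. The transform in $b$ is a constant multiple of
$$H_\zeta(t)\prod_\eta e\big((\eta-\zeta)\cdot\lambda_\eta(w_\eta)\big).$$

The factor with $\eta=\zeta$ is constant. Every other factor is a nontrivial multiplicative character, extended by the value one at zero. Gauss sums have modulus $\sqrt{p_\eta}$. Hence the Fourier coefficients of such a factor, normalized as means, have $\ell^\infty$-, $\ell^2$- and $\ell^1$-norms asymptotic to $p_\eta^{-1/2}$, $1$ and $p_\eta^{1/2}$.

For the whole product, these norms are thus asymptotic to $c/(M(\zeta)+\epsilon)$, $1$ and $(M(\zeta)+\epsilon)/c$, with $c$ independent of $\zeta$. By (5), the flatness of $\mathcal F_z\Gamma$ and of $\mathcal F_{t,z}\Gamma$ is at most
$$\operatorname{fl}(u)\operatorname{fl}(\hat u)\,\frac{\int M(M+\epsilon)}{\int M^2}+\epsilon\le(1+\epsilon)^3+\epsilon,$$
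if $R$, $Q$ and $X$ are chosen large in this order. Since $\epsilon$ is arbitrary, the lemma follows. ∎

### A.3 Proof of Lemma 6

We first allow coordinates in finite abelian groups. Below, "flat" means $\epsilon$-flat. At each stage $\epsilon$ is chosen small in terms of the number of factors, so that the total flatness stays below $1+\delta$.

**Detecting a cell.** Let $\ell=y_\ell+H_\ell$. Choose $\chi_s\in H_\ell^\perp$, $s\in\mathbb Z_Q$, independently and uniformly, and put $Z'=H_\ell^\perp\times\mathbb Z_Q$. For $y\in Y$, define $\Delta_{\ell,y}$ on $Z'$ by
$$\hat\Delta_{\ell,y}(\chi,s)=|Z'|^{-1/2}(\chi\chi_s)(y-y_\ell).$$
If $y\notin\ell$, this function has mean zero in $\chi$, and the numbers $\chi_s(y-y_\ell)$ are independent random signs. For large $Q$, Hoeffding's inequality and a union bound give a choice with
$$\Delta_{\ell,y}=1_{\{0\}}\quad(y\in\ell),\qquad\Delta_{\ell,y}(0)=0,\ \ \|\Delta_{\ell,y}\|_\infty\le\mu\delta^3\quad(y\notin\ell).\tag{6}$$

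**One block of coordinates per cell.** Take $\Gamma$ from Lemma 5. Put $X=Z\times Z'$ and $\Theta_y(t,(z,z'))=\Gamma(t,z)\Delta_{\ell,y}(z')$. Define $\phi_{\ell,y}$ on $X\times\mathbb R\times X$ through its transform in the first variable,
$$(\mathcal F_1\phi_{\ell,y})(b,t,b')=\Theta_y(t,b+b').\tag{7}$$
Up to unimodular factors independent of $y$, we have
$$\phi_{\ell,y}(b,t,b')=(\mathcal F_X\Theta_y)(t,-b),\qquad\hat\phi_{\ell,y}(b,\omega,b')=\hat\Theta_y(\omega,b').$$
So each of $\phi_{\ell,y}$ and $\hat\phi_{\ell,y}$ is a flat function independent of $y$, multiplied by a character of $y$ that depends on the point of evaluation.

Order the cells, append a last variable $\chi\in\hat Y$, and put
$$\Phi(F)=\frac1{|Y|}\sum_yF(y)\Big(\bigotimes_\ell\phi_{\ell,y}\Big)\chi(y).$$
Parseval's identity in $\chi$ gives (a). Let $j(\ell)$ be the real coordinate of the block $\ell$. In a fiber along $j(\ell)$, the earlier blocks are fully transformed and the later ones are untransformed. With $(z,z')=b+b'$, this fiber equals
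$$\sigma\,g_z(t)\cdot\frac1{|Y|}\sum_yF(y)\,(\chi\chi')(y)\,\Delta_{\ell,y}(z').$$
The character $\chi'$ is determined by the other blocks. The factor $\sigma$ is the product of $\gamma(z)$ and their flat functions, and it does not depend on $F$, $z'$ or $\chi$.

If $z'=0$ and $\chi\chi'\in H_\ell^\perp$, the mean over $y$ equals $\pm\mu E_\ell F$ by (6). Otherwise it vanishes for $F=1_\ell$, and in general it has modulus at most $\mu(\operatorname{osc}_\ell F+\delta^3\|F\|_\infty)$. The number of pairs $(z',\chi)$ of the first kind does not depend on the other variables. Hence the fiber norms of $\Phi(1_\ell)$ form a flat function. Thus (b) and (c) hold up to one positive normalization factor for each cell.

**Passing to real coordinates.** Split the finite groups into cyclic factors. With a doubly flat bump $u$ and its inverse transform $\check u$, apply in each factor $\mathbb Z_q$ the map
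$$\mathcal C\varphi(t)=\sum_{n\in\mathbb Z}\varphi(n)\,\check u(n/R)\,u(t-nR).\tag{8}$$
Its values are Schwartz functions, and Poisson summation gives
$$\widehat{\mathcal C\varphi}(\omega)=Rq^{-1/2}\,\hat u(\omega)\sum_{n\in\mathbb Z}\hat\varphi(n)\,u(R^2\omega-Rn/q).$$
For large $R$, the terms of each sum have disjoint supports. Therefore
$$\mathcal C\varphi=\sum_{n\in\mathbb Z_q}\varphi(n)b_n,\qquad\widehat{\mathcal C\varphi}=\sum_{n\in\mathbb Z_q}\hat\varphi(n)b_n',$$
with disjointly supported $b_n$ and disjointly supported $b'_n$. It follows that $\mathcal C^*\mathcal C$ is diagonal in both the standard and the Fourier basis, so it is scalar.

By Riemann sums, the $L^1$-, $L^2$- and $L^\infty$-norms of $b_n$ are asymptotically independent of $n$ as $R\to\infty$, and $\operatorname{fl}(b_n)\to\operatorname{fl}(u)\operatorname{fl}(\hat u)$. The same holds for $b_n'$. All the properties above are therefore preserved, with the factor 2 in (c) absorbing the dependence on $n$.

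**Normalization.** Immediately before $j(\ell)$, insert a coordinate carrying the tensor factor $\lambda^{-1/2}u(\cdot/\lambda)$. Immediately after it, insert one carrying $\lambda^{1/2}u(\lambda\,\cdot)$. This preserves flatness. The largest fiber norm is proportional to $\lambda$ along $j(\ell)$, proportional to $\lambda^{1/2}$ along the two new coordinates, and independent of $\lambda$ along all others.

Take $\lambda=\lambda_\ell R'$ for the cell $\ell$, and divide $\Phi$ by $R'$. The numbers $\lambda_\ell$ can be chosen independently of $R'$ so that $\sup A_\ell=1$ for every cell. This gives (b) and (c). The remaining fiber norms are at most $C(R')^{-1/2}\|F\|_\infty$, which gives (d) for large $R'$. ∎

### A.4 Proof of Lemma 7

(a) Estimating the inner product in time gives the bound $C\|u\|_*\sqrt{s_-/s_+}\,(1+|x-t_i|/s_+)^{-5/2}$. Estimating it in frequency gives $C\|u\|_*\sqrt{s_-/s_+}\,(1+s_-|\omega-\omega_i|)^{-5/2}$. Take the geometric mean.

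(b) Both $t_i/s_j$ and $s_j\omega_i$ have the form $\sum_{v=0}^{d-1}n_vG^{2v+1}$, and they use disjoint sets of entries of $\nu$. Let $\mathfrak m$ be the image of the weights $\prod_v(1+|n_v|/G)^{-2}$ under this sum. We claim that $\mathfrak m(I)\le C\sqrt{|I|}$ for intervals with $|I|\ge1$.

Suppose that $G^{2v}\le|I|<G^{2v+2}$ with $v<d$. The digits below $v$ have total weight at most $CG^v$. The remaining digits produce a measure on $G^{2v+1}\mathbb Z$. Its point masses are bounded, because the value of the sum determines these digits successively modulo $G^2$. Hence
$$\mathfrak m(I)\le CG^v\big(1+|I|G^{-2v-1}\big)\le2C\sqrt{|I|}.$$
For $|I|\ge G^{2d}$, use the total mass $CG^d$. By the claim, the sum in (b) is at most $C\sqrt{s_-/s_+}\,\sqrt{s_+/s_j}\,\sqrt{s_j/s_-}=C$.

(c) Choose $j$ minimizing $r=s_+/s_-$. At the other scales this ratio is at least $G$. The sites of scale $j$ occupy distinct points of the lattice $Gs_j\mathbb Z\times Gs_j^{-1}\mathbb Z$. Take the lattice point nearest to $(x,\omega)$ in each coordinate as the home. If it is not a site, take any site of scale $j$.

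If $r\le G$, the other lattice points contribute at most $Cr^{-1/2}(r/G)^{5/4}\le CG^{-1/2}$. If $r>G$, then either $s>s_j$, $j=D$ and all $t_i$ vanish, or $s<s_j$, $j=1$ and all $\omega_i$ vanish. In both cases the whole sum is at most $Cr^{-1/2}$.

(d) Let $\Phi=u_1\otimes\dots\otimes u_D$. Then $\|\Phi^j_{\nu/G}\|_*\le W(\nu)^{5/4}\prod_v\|u_v\|_*$. By (a) and (b), $|\langle B_j\Phi,a\rangle|\le C\prod_v\|u_v\|_*$, and extending the sum to all $\nu\in\mathbb Z^{D-1}$ changes this inner product by $o(1)$. We may therefore use the extended sums and, by density, assume that all $u_v$ are Schwartz functions.

In the fiber $\Phi^j_{\nu/G}$, replace $u_j(t)u_{j+1}(\nu_j/G)$ by $u_j(t)u_{j+1}(\nu_j/G+t/G^2)$. The change has norm $\|\cdot\|_*$ at most $C_\Phi G^{-2}W(\nu)$, so its total effect is $o(1)$. After this replacement, the identity
$$\sum_nu_j(t-nG)=G^{-1}\sum_n\hat u_j(n/G)\,e(nt/G)$$
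turns $B_j\Phi$ exactly into $B_{j+1}\Phi$. Here we use that the remaining time shifts are multiples of the period $Gs_j$. ∎

### A.5 Proof of Theorem 1

We fix, in this order, a small $\delta$, the objects of Lemmas 4 and 6, the integer $K_1=\lceil\delta^{-3}\rceil$, and a large integer $K_2$. Then we let $G\to\infty$ and put $N=VG^{D-1}$. Constants in $O(\cdot)$ depend only on the run. Constants $C$ may also depend on $g$ and $\delta$, but not on $K_2$ or $G$. Terms $o(1)$ are uniform in the atom, the dictionary and the choices made by MP.

**Step 1: The run on $Y$.** Put
$$F_0=\sum_p\xi_p\sum_{\ell\in\mathcal L_p}\kappa_\ell1_\ell,\qquad F_k=F_{k-1}-\sum_{\ell\in\mathcal L_k}(E_\ell F_{k-1})1_\ell .$$
By Lemma 4 and induction, $\|F_k-Jx_k\|_\infty=O(\delta^3)$.

A site $i=(j(\ell),\nu)$ with $\ell\in\mathcal L_p$ is called *live, of type $p$*, if $A_i=A_\ell(\nu/G)>0$. For such a site, put
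$$a_i=U_ig_{\ell,\nu/G},\qquad\theta_i=A_i\kappa_\ell/h_\ell\in[-1,1],\qquad\rho_i(F)=A_iE_\ell F/h_\ell .$$
Up to a phase, $a_i\in\mathcal G_0$. The term of $B_{j(\ell)}\Phi(F)$ at $i$ is $\rho_i(F)a_i$, and $A_i\le CW(\nu)$. If $\|F-Jv\|_\infty=O(\delta^3)$ and $\|v\|=O(1)$, then
$$\rho_i(F)=\theta_i\langle v,d_p\rangle+O(\delta^2A_i).\tag{9}$$

Lemma 6(a) gives $\int A_\ell^2=V\mu h_\ell^2$. Riemann sums and Lemmas 4 and 6(b) now show that, over the sites of any one type,
$$\sum\theta_i^2=N+O(\delta N),\qquad\sum|\theta_i|\le\sum A_i\le N+O(\delta N).\tag{10}$$
In particular, $\sum|\theta_i|(1-|\theta_i|)=O(\delta N)$.

**Step 2: The signal.** A *slot* is a tuple $(k,b,\ell,b')$ with $1\le k\le T$, $1\le b\le K_1$, $\ell\in\mathcal L_k$ and $1\le b'\le K_2$. Order the slots lexicographically. Slots with the same $(k,b,\ell)$ form a *round*. Since the $q_k$ do not increase, we can give the slots strictly decreasing *levels* $\tau$ with
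$$(2(T-k)+1)\,\delta<\tau-q_k<(2(T-k)+2)\,\delta.\tag{11}$$
We do so in such a way that levels from different rounds differ by at least $\delta'$, where $0<\delta'\le\delta/2$ is independent of $K_2$.

For a live site of type $k\le T$ with cell $\ell$, put
$$c_i=\rho_i(F_{k-1})=\theta_iq_k+O(\delta^2A_i).$$
Assign it to a uniformly random slot of the cell $\ell$, and let $\tau_i>|c_i|$ be the level of that slot. Then draw $\tilde c_i$ as follows.

- If $|\theta_i|>1/2$, put $\tilde c_i=c_i\pm\mathrm i\sqrt{\tau_i^2-c_i^2}$, with a uniformly random sign.
- If $|\theta_i|\le1/2$, put $\tilde c_i=\tau_i\operatorname{sign}c_i$ with probability $|c_i|/\tau_i$, and $\tilde c_i=0$ otherwise.

Different sites are independent. Given the slot, $\tilde c_i$ has mean $c_i$ and modulus $0$ or $\tau_i$. The *batch* of a slot consists of its sites with $\tilde c_i\ne0$. For types $p>T$, put $c_i=\tilde c_i=0$. Define
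$$f=\sum_p\ \sum_{i\text{ of type }p}(\xi_p\theta_i+\tilde c_i-c_i)\,a_i .$$

For types $k\le T$, both cases give
$$\mathbb E|\tilde c_i-c_i|=O\big(|\theta_i|\sqrt{1-|\theta_i|}+\sqrt\delta A_i\big),\qquad\mathbb P(\tilde c_i\ne0)=|\theta_i|+O\big(|\theta_i|(1-|\theta_i|)+\delta^2A_i\big).$$
By (10) and the Cauchy–Schwarz and Chebyshev inequalities, with probability tending to one,
$$\sum_i|\tilde c_i-c_i|=O(\sqrt\delta N),\qquad\#\{i\text{ of type }k:\tilde c_i\ne0\}=N+O(\delta N).\tag{12}$$

**Step 3: Concentration.** Consider a batch $\mathcal B$ of a cell $\ell$, and an atom $a$ with $s_+/s_-\ge G$ at scale $j(\ell)$. We claim that, with probability tending to one, uniformly in $\mathcal B$ and $a$,
$$\sum_{i\in\mathcal B}\tilde c_i\langle a_i,a\rangle=\frac1{K_1K_2}\sum_{i\text{ of }\ell}c_i\langle a_i,a\rangle+o(1),\qquad\sum_{i\in\mathcal B}\Omega(i,a)\le\frac C{K_2}+o(1).\tag{13}$$

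We have $\mathbb P(i\in\mathcal B)\le CW(\nu)/K_2$, so by Lemma 7(b) the expectations satisfy (13). The summands are independent and bounded by $CG^{-1/2}$, and their total variance is at most $CG^{-1/2}$. By Bernstein's inequality, a deviation above $G^{-1/8}$ has probability at most $4\exp(-G^{1/4}/C)$.

To make this uniform in $a$, note that the number of sites is polynomial in $G$. Outside a box of polynomial size in $(s,1/s,x,\omega)$, we have $\sum_i\Omega(i,a)=o(1)$. Inside the box, the summands have polynomial Lipschitz constants. Indeed, $t^2g,g''\in L^2$, and hence $tg,g',tg'\in L^2$. A union bound over a net of polynomial size proves the claim. Fix an outcome satisfying (12) and (13).

**Step 4: The intended residuals.** Fix a slot $(k,b,\ell_0,b')$ with level $\tau$. Let $\tilde r$ be $f$ minus the terms $\tilde c_ia_i$ of all earlier batches. Let $\vartheta_\ell$ be the fraction of the slots of $\ell$ that are earlier, with $\vartheta_\ell=0$ if $\ell$ has no slots. Put
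$$F=F_{k-1}-\sum_{\ell\in\mathcal L_k}\vartheta_\ell(E_\ell F_{k-1})1_\ell .$$
The fractions in this sum differ by at most $1/K_1$. Hence $\|F-Jv\|_\infty=O(\delta^3)$ for some $v$ on the segment from $x_{k-1}$ to $x_k$. By (3) and (9), every live site satisfies
$$|\rho_i(F)|\le|\theta_i|q_k+O(\delta^2).\tag{14}$$

Let $a\in\mathcal G$ have home $i$, of scale $j$. We compute $\langle\tilde r,a\rangle$ up to $o(1)$. By (13), the random terms of all scales other than $j$ can be replaced by their means. These means, like the sums of $\xi_p\theta_{i'}a_{i'}$ over a cell, are multiples of the functions $B_{j(\ell)}\Phi(1_\ell)$. Lemma 7(d) replaces them by the same multiples of $B_j\Phi(1_\ell)$. All terms now have scale $j$, and by Lemma 7(c) only the term at $i$ remains.

If $i$ is not live, this term is $U_i$ applied to a fiber of $\Phi(F)$. Lemma 6(c,d) then gives $|\langle\tilde r,a\rangle|=O(\delta)$. If $i$ is live, of type $p$ and cell $\ell$, we obtain
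$$\langle\tilde r,a\rangle=\lambda_i\langle a_i,a\rangle+o(1),\qquad\lambda_i=\rho_i(F)-(1-\vartheta_\ell)c_i+\tilde c_i\,1_{\{i\text{ is in no earlier batch}\}}.\tag{15}$$
There are three cases.

*Case $p=k$.* Here $\rho_i(F)=(1-\vartheta_\ell)c_i$ exactly. So $\lambda_i=0$ if $i$ is in an earlier batch, and $\lambda_i=\tilde c_i$ otherwise.

*Case $p<k$ or $p>T$.* Here $\lambda_i=\rho_i(F)$, so $|\lambda_i|\le q_k+O(\delta^2)$.

*Case $k<p\le T$.* Here $\lambda_i=\rho_i(F)-c_i+\tilde c_i$. Write $\tau_i=q_p+\Delta$, so that $0<\Delta<2(T-k)\delta$ by (11). If $|\theta_i|>1/2$, then, since $\rho_i(F)$ is real, (14) gives
$$|\lambda_i|^2=\rho_i(F)^2+\tau_i^2-c_i^2\le q_k^2-q_p^2+\tau_i^2+O(\delta^2)\le(q_k+\Delta)^2+O(\delta^2).$$
If $|\theta_i|\le1/2$, then up to $O(\delta^2)$ we have $|\lambda_i|\le|\theta_i|(q_k+q_p)$ when $\tilde c_i=0$, and $|\lambda_i|\le|\theta_i|(q_k-q_p)+\tau_i$ otherwise. In every event, $|\lambda_i|\le q_k+\Delta+O(\delta^2)$.

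For small $\delta$, (11) now yields the following. If the home $i$ of $a$ lies in the current batch, then $\langle\tilde r,a\rangle=\tilde c_i\langle a_i,a\rangle+o(1)$ with $|\tilde c_i|=\tau$. If it lies in a later batch of the current round, then $|\langle\tilde r,a\rangle|\le\tau_i+o(1)$ with $\tau_i<\tau$. In all other cases, $|\langle\tilde r,a\rangle|\le\tau-\delta'+o(1)$.

**Step 5: MP follows the batches.** We show by induction over the slots that MP makes one step for each site of the current batch, in some order, and that this step subtracts $\tilde c_ia_i+U_i\psi_i$ with $\|\psi_i\|_*=o(1)$. The number of slots does not depend on $G$.

By Lemma 7(a,c) and (13), the errors $U_i\psi_i$ of the earlier batches change every correlation by $o(1)$. Fix $c_0\in(0,1)$ such that $\|\psi\|_*\le c_0$ implies $\|\psi\|_2\le q_T/2$. Suppose that a proper subset of the current batch has been processed, with errors $\|\psi_i\|_*\le c_0$, and let $r$ be the residual. The following estimates are uniform in this subset and these errors.

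If the home of $a$ has a scale other than $j(\ell_0)$, the processed sites change its correlation by at most $C/K_2+o(1)$, by (13). We choose $K_2$ so that $C/K_2\le\delta'/2$. Then $|\langle r,a\rangle|\le\tau-\delta'/2+o(1)$.

If the home has scale $j(\ell_0)$, the processed sites other than the home contribute $o(1)$, by Lemma 7(c). If the home itself has been processed, it follows that $|\langle r,a\rangle|\le q_T/2+o(1)$. Otherwise the conclusions of Step 4 remain valid.

For an unprocessed site $i$ of the batch, the atom $a_i$ has home $i$ by Lemma 7(a,c), so $|\langle r,a_i\rangle|=\tau+o(1)$. This atom belongs to $\mathcal D$, up to a phase. Consequently, the atom $a$ selected by MP has its home at some unprocessed site $i$ of the batch, and
$$\langle r,a\rangle=\tilde c_i\langle a_i,a\rangle+o(1),\qquad|\langle a_i,a\rangle|=1-o(1).$$
Thus $\psi_i=U_i^{-1}(\langle r,a\rangle a-\tilde c_ia_i)$ satisfies $\|\psi_i\|_2=o(1)$. By Lemma 7(a), the parameters of $U_i^{-1}a$ lie in a fixed compact set, so $\psi_i$ is bounded in $\mathcal M$. By (2), $\|\psi_i\|_*=o(1)$. In particular, $\|\psi_i\|_*\le c_0$ for large $G$, which completes the induction.

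**Step 6: Counts and norms.** Let $n_k$ be the number of sites in batches of type at most $k$. By (12), $n_k=kN+O(\delta N)$. By Step 5, the coefficients of type $k$ have modulus $q_k+O(\delta)$.

Let $f'$ consist of the terms $\xi_p\theta_ia_i$ with $|\theta_i|>1/2$. Then (10) and (12) give part (a), with errors $O(\sqrt\delta N)$.

At the first slot, (9) and (15) give $\langle f,a_i\rangle=\theta_i\langle x_0,d_p\rangle+\tilde c_i-c_i+O(\delta^2)$. Pairing this with the expansion of $f$ and using (10) and (12), we get
$$\|f\|^2=N\sum_p\xi_p\langle x_0,d_p\rangle+O(\sqrt\delta N)=N\|x_0\|^2+O(\sqrt\delta N).$$
Subtracting the squared coefficients gives $\|r_{n_k}\|^2=N\|x_k\|^2+O(\sqrt\delta N)$. A sufficiently small $\delta$ finishes the proof. ∎

### A.6 Proof of Theorem 2

(a) We use the following result of Klusowski and Siegel [7, Section 2.1, Propositions 1 and 2]. For exponents $\alpha>\alpha_*$ arbitrarily close to $\alpha_*$, there are a symmetric dictionary in real $\ell^2$, a combination $x_0$ of two of its atoms, and $k_0\ge1$, such that the MP residuals satisfy $\|x_k\|=(k+k_0)^{-\alpha}$ for all $k\ge0$. It suffices to treat such $\alpha$.

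By convexity, $q_k^2=\|x_{k-1}\|^2-\|x_k\|^2$ decreases. The first $T$ selected atoms and the two atoms representing $x_0$ therefore form a monotone run with $\|\xi\|_0\le2$. Choose $T$ maximal with $\|x_T\|\ge2\eta\|x_0\|$. Then $T\ge c'\eta^{-1/\alpha}$ for small $\eta$.

For small $\varepsilon$, Theorem 1 gives $f$ with
$$\|r_{n_T}\|>\eta\|f\|,\qquad n_T\ge TN/2,\qquad S(f)\le C_0N,$$
where $C_0=2\|\xi\|_1^2/\|x_0\|^2$ does not depend on $\eta$. By (1), $f''$ lies within $\varepsilon\sqrt N$ of a combination of $\lceil N\rceil$ atoms. With $K=\lceil\max(C_0,5)N\rceil$ and $\varepsilon$ small enough, we obtain $\sigma_K(f)\le\varepsilon\sqrt N\le\eta'\|f\|$.

(b) We may assume $\|f\|_{\mathcal A}<\infty$. Let $q_n$ now denote the modulus of the $n$-th coefficient, and put $b_n=\|f\|_{\mathcal A}+q_1+\dots+q_n$, so that $\|r_n\|_{\mathcal A}\le b_n$. In the spirit of [8, 14], we compare two residuals. For $k\le n$,
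$$\|r_k\|^2=\langle r_n,r_k\rangle+\langle r_k-r_n,r_k\rangle\le q_{n+1}b_k+q_{k+1}(b_n-b_k).$$
Let $E$ be piecewise linear with $E(b_n)=\|r_n\|^2$, and put $q=-E'$. If $b_n$ is bounded, then $\|r_n\|^2\le q_{n+1}b_n\to0$, and we extend $E$ by zero. The inequality gives, for $\lambda\ge1$ and almost all $b\ge b_0$,
$$E(b)\le b\,q(\lambda b)+(\lambda-1)\,b\,q(b).\tag{16}$$

Put $I_\gamma(B)=\int_B^\infty E(b)b^{\gamma-1}\,db$. The case $\lambda=1$ shows that $bE(b)$ does not increase, so $I_\gamma<\infty$ for $\gamma<1$. Now let $0<\gamma<\gamma_*$, and set
$$\lambda=(1+\gamma)^{1/(2+\gamma)},\qquad\Theta=\lambda^{-\gamma-1}+\lambda-1 .$$
Then $\gamma\Theta<1$, since (4) is the equation $\gamma\Theta=1$. If $I_\gamma<\infty$, multiplying (16) by $b^{\gamma-1}$ and integrating gives
$$I_\gamma(B)\le\Theta\int_B^\infty q(b)b^\gamma\,db\le\Theta\big(E(B)B^\gamma+\gamma I_\gamma(B)\big).$$
With $C_\gamma=\Theta/(1-\gamma\Theta)$, this means
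$$I_\gamma(B)\le C_\gamma E(B)B^\gamma=-C_\gamma BI_\gamma'(B).$$
Hence $B^{1/C_\gamma}I_\gamma(B)$ is bounded, and $I_{\gamma'}<\infty$ for $\gamma'<\gamma+1/C_\gamma$. Since $C_\gamma$ is continuous on $(0,\gamma_*)$, finiteness and the last estimate extend to every $\gamma<\gamma_*$.

Taking $B=b_0$ and using the monotonicity of $E$ gives $E(b)b^\gamma\le(1+\gamma C_\gamma)E(b_0)b_0^\gamma$. Combine this with $q_{n+1}\ge E(b_n)/b_n$. For $y_n=\|r_n\|^2/\|f\|^2$, it follows that
$$y_{n+1}\le y_n-c_\gamma\,S(f)^{-1}y_n^{2+2/\gamma}$$
with $c_\gamma>0$. Therefore $y_n^{-(1+2/\gamma)}\ge c_\gamma n/S(f)$, which is the assertion for $\alpha=\gamma/(4+2\gamma)$. ∎

### A.7 Proof of Corollary 3

Identify $\mathbb C^L$ isometrically with the step functions of mesh $L^{-1/2}$ on $[-\sqrt L/2,\sqrt L/2)$, and represent frequencies in the Nyquist band. Let $\mathcal D$ be the admissible dictionary with redundancy $\varrho$ and all window lengths $2^w$, $w\in\mathbb Z$. Up to phases, every atom of $\mathcal D$ is a norm limit of discrete atoms as $L\to\infty$.

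Conversely, consider any sequence of discrete atoms with $L\to\infty$. If the window length, its reciprocal, the position and the frequency stay bounded, a subsequence converges in norm to a unimodular multiple of an atom of $\mathcal D$. Otherwise a subsequence converges weakly to zero. For unbounded frequency this follows by summation by parts, and in the other cases from the supports or the sup norms.

Take $f$ from Theorem 1 with a sufficiently small tolerance in place of $\varepsilon$, and replace its finitely many atoms by their discrete versions. Suppose that the discrete residuals converge to a function $r$ that is not orthogonal to $\mathcal D$. Then the selected atoms have no weakly null subsequence, and each of their norm limits is a maximizer for $r$.

By induction, every sequence of discrete runs has a subsequence whose first $n_T$ steps converge to a run of MP on $f$ in $\mathcal D$. Theorem 1 applies to every such run, so its conclusions hold with tolerance $\varepsilon$ for all large $L$. ∎
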